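# Avoiding balls faster than the power diagram: odd dimensions and polynomially bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding whether a box in $\mathbb{R}^d$ contains a point outside $n$ given balls. The standard method builds a power diagram, whose size can be of order $n^{\lceil d/2\rceil}$. We assume that the data are rational, with numerators and denominators at most $n^C$ in absolute value. For every odd $d\ge 3$, we give an exact randomized algorithm with expected running time $O(n^{\lceil d/2\rceil-\varepsilon})$. The constant $\varepsilon>0$ depends on $d$ and $C$, and is not explicit. The same bound holds for finding a largest empty ball centered in a box. Assuming the Strong Exponential Time Hypothesis, no such improvement exists for $d=4$.

## 1. Introduction

This paper deals with the following *feasibility problem*: given a box $Q$ and $n$ balls in $\mathbb{R}^d$, does some point of $Q$ avoid all the balls?

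Crama and Ibaraki [8] studied this question in connection with product positioning, where an uncovered point represents an unserved market niche. They proved it NP-complete when $d$ is part of the input. For fixed $d\ge3$, they solved it in $O(n^{\lceil (d+1)/2\rceil})$ time by inspecting the vertices of a power diagram [2]. With Chazelle's convex hull algorithm [6], their method takes $O(n^{\lceil d/2\rceil})$ time. The diagram can be this large even for polynomially bounded data, so output-sensitive constructions [4] do not help in the worst case. We know of no published algorithm with a smaller exponent, with or without a bound on the data.

We show that the exponent can be lowered *in every odd dimension* $d\ge 3$, for rational data with polynomially bounded numerators and denominators (theorem 4). The reason is structural. The power diagram is the projection of a polytope of even dimension $2k=d+1$. We prove that a simple $2k$-polytope with $n$ facets, in general position and with polynomially bounded coefficients, looks like a product of $k$ polygons at all but $O(n^{k-\varepsilon})$ of its vertices (theorem 2). Its vertices therefore come in large grids, which can be examined without being listed. For $d=4$, on the other hand, the quadratic bound is optimal under the Strong Exponential Time Hypothesis (theorem 1).

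The closest earlier work on the structural side is by Nevo, Santos and Wilson [17]. By carving holes in a grid, they construct simple 4-polytopes with $\Omega(n^{3/2})$ triangular faces. Theorem 2 is an upper bound on such irregularities. On the side of hardness, Erickson [9] proved lower bounds for convex hull problems in odd dimensions, in a model based on sidedness tests. Our reduction passes through covering a box by strips, which Gajentaan and Overmars [11] showed to be 3SUM-hard. After the 3SUM hypothesis was refuted [1], Fischer [10] recovered that lower bound from a hypothesis on arithmetic progressions.

Section 2 defines the problems and lists the results that we quote. Section 3 treats dimension four. In section 4, we prove a statement of linear algebra about dense systems of incidences, and section 5 derives the structure theorem from it. The algorithm is presented in section 6.

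## 2. Definitions and statement of the problems

Let $B_1,\dots,B_n\subseteq\mathbb{R}^d$ be balls, all open or all closed, with centers $c_i$ and radii $r_i$. Let $Q$ be a closed axis-parallel box. Write $pow(x,B_i)=\|x-c_i\|^2-r_i^2$.

**Feasibility:** Decide whether $Q\not\subseteq B_1\cup\dots\cup B_n$.

**Maximum clearance:** Find $x\in Q$ maximizing $\min_i pow(x,B_i)$.

An instance is feasible if and only if its maximum clearance is positive (closed balls) or nonnegative (open balls). When all radii are zero, the second problem asks for a largest empty ball centered in $Q$.

An instance is *$C$-bounded* if the coordinates of the centers, the squared radii and the bounds of $Q$ are rationals whose numerators and denominators have absolute value at most $n^C$. Both $d$ and $C$ are fixed. As in [8], running times count arithmetic operations and comparisons. Our algorithms always give the correct answer, and expectations refer only to their own random choices.

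We use three known results.

**Fact 1** (McMullen [16]). A polytope of dimension at most $D$ defined by $n$ inequalities has $O(n^{\lfloor D/2\rfloor})$ vertices.

**Fact 2** (Matoušek [15]). For $n\le m\le n^k$ and fixed $\delta>0$, one can preprocess $n$ halfspaces in $\mathbb{R}^{2k}$ in $O(m^{1+\delta})$ time so that a linear function can be optimized over their intersection with $O(1)$ further halfspaces in $O(nm^{-1/k}\log^{O(1)}n)$ time.

At a polylogarithmic overhead, we can also list the constraints tight at a simple vertex. To do so, build the structure for every dyadic interval of indices and use binary search, testing with $O(1)$ queries whether the vertex is interior to the corresponding polyhedron. Thus, for $k\ge2$ and fixed $0<\eta<1$, after $O(n^{k-\eta/2})$ preprocessing we can follow an edge of a simple polytope, or optimize over a facet, in $O(n^\eta)$ time.

**Fact 3** (linearization and simplex range searching [14]). For every fixed Boolean combination of polynomial inequalities in two vector variables, there is $0<\beta\le1$ with the following property. Given two lists of at most $\rho$ vectors, one can decide in $O(\rho^{2-\beta})$ time whether some pair satisfies the combination.

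## 3. A hardness result in four-dimensional space

The Strong Exponential Time Hypothesis (SETH) [12] states that for every $\varepsilon>0$ there is $q$ such that $q$-SAT on $s$ variables cannot be solved in $O(2^{(1-\varepsilon)s})$ time. We understand it for randomized algorithms, in the same machine model as the geometric problem. Chinese remaindering has been used before in geometric reductions from SETH, notably by Chen [7].

**Theorem 1.** Assume SETH, and let $\varepsilon>0$. The feasibility problem in $\mathbb{R}^4$ cannot be solved in $O(n^{2-\varepsilon})$ time, even for 9-bounded instances with equal radii.

*Proof.* Take a $q$-CNF formula, padded so that its variables form $2g$ groups of $g$ variables, with $g$ large. Give the groups distinct primes between $2^g$ and $2^{g+1}$, and let $N=2^{g(g+1)}$.

A lattice point $x\in[0,N]^2$ encodes an assignment. Each of the first $g$ groups reads the $g$ low-order bits of the residue of $x_1$ modulo its prime, and the other groups do the same with $x_2$. By the Chinese remainder theorem, every assignment is encoded.

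For a clause, let $M_1$ and $M_2$ be the products of the primes that it involves in the two halves, and let $u=(M_2,M_1)$. The truth value of the clause at $x$ depends only on $\langle u,x\rangle$ modulo $M_1M_2$. List the pair $(u,t)$ for every integer $t\in[0,(M_1+M_2)N]$ whose residue falsifies the clause. Also list $(u,t)$ for the four *basic* vectors $u=(1,0),(0,1),(1,1),(1,-1)$ and all $t\in\mathbb{Z}+\frac12$ with $|t|\le2N$. The number $n$ of pairs satisfies $N\le n\le 2^{g^2+O(g)}$.

Let $\phi(x)=(x_1^2-x_2^2,\,2x_1x_2)$, and let $e_u$ be the unit vector $\phi(u)/\|u\|^2$. For each listed pair, define on $[0,N]^2\times[-2N^2,2N^2]^2$ the function
$$G_{u,t}(x,y)=\frac{2}{\|u\|^2}\Big((\langle u,x\rangle-t)^2-\frac14\Big)+\langle e_u,\,y-\phi(x)\rangle .$$
If $x$ encodes a satisfying assignment, all these functions are nonnegative at $(x,\phi(x))$.

Conversely, suppose that they are all at least $-1/N$ at some $(x,y)$. For a basic $u$, let $\theta$ be the distance from $\langle u,x\rangle$ to the nearest integer. Some listed $t$ makes the first term equal to $-2\theta(1-\theta)/\|u\|^2$. The four vectors $e_u$ are $(\pm1,0)$ and $(0,\pm1)$, so $\|y-\phi(x)\|_\infty\le1/N$. Using $u=(1,0)$ and $u=(0,1)$ once more, we find a lattice point $x^*$ with $\|x-x^*\|_\infty\le2/N$. If $x^*$ falsified a clause, the corresponding pair with $t=\langle u,x^*\rangle$ would give
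$$G_{u,t}(x,y)\le \frac{16}{N^2}-\frac1{2\|u\|^2}+\frac2N<-\frac1N,$$
because $\|u\|=2^{O(g)}$. Hence the formula is satisfiable.

It remains to turn these functions into balls. The identity $2\langle u,x\rangle^2=\|u\|^2\|x\|^2+\langle\phi(u),\phi(x)\rangle$ gives
$$G_{u,t}(x,y)=\|x-\xi\|^2+\langle e_u,y\rangle-w,\qquad \xi=\frac{2tu}{\|u\|^2},\quad w=\frac{2t^2+1/2}{\|u\|^2}=O(N^2).$$
Take the ball of radius $R=N^3$ centered at $\big(\xi,\,-\sqrt{R^2-w+1/(2N)}\,e_u\big)$, with the coordinates rounded to multiples of $N^{-5}$. The power of the point $(x,y/(2R))$ with respect to this ball is $G_{u,t}(x,y)+1/(2N)+O(N^{-2})$.

So the $n$ balls, open or closed, cover $[0,N]^2\times[-1/N,1/N]^2$ if and only if the formula is unsatisfiable. The instance is 9-bounded and is built in $n^{1+o(1)}$ time. As the formula has $2g^2$ variables, an $O(n^{2-\varepsilon})$ algorithm would contradict SETH. □

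## 4. Dense systems of incidences

In this section, all objects depend on an integer $n$. It ranges over an infinite set, which we may replace by an infinite subset at any time. Dimensions are fixed, and estimates are uniform over the objects concerned.

A nonnegative quantity is *negligible* if it is at most $n^{-\gamma}$ for some fixed $\gamma>0$ and all large $n$. It is *substantial* if it is at least $n^{-o(1)}$, and *moderate* if it is at most $n^{o(1)}$. These words apply to a vector through its norm. We write $x\approx y$ if $x-y$ is negligible, and $x\gtrsim0$ if $\max(-x,0)$ is negligible. A vector is *close* to a set if its distance from the set is negligible. Moderate vectors are *independent* if their Gram determinant is substantial.

A subset of $[n]^m$ is *dense* if it has $n^{m-o(1)}$ elements. We constantly use the following *dichotomy*: a moderate quantity defined on a dense set is either negligible or substantial on some dense subset. To see this, sort the values into $O(\log n)$ dyadic classes, with one class for all values below $1/n$. Keep the largest class and pass to a subsequence.

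This bookkeeping resembles the use of coarse dimension in [3]. The dimension count of lemma 2 below is a discrete relative of Perles's tangency argument for neighborly manifolds (see [13]).

A *system of order* $m\ge1$ in a Euclidean space $E$ consists of a dense set $F\subseteq[n]^m$, moderate vectors $p_f$ for $f\in F$, and moderate vectors $\ell_{j,i}$, where $j\le m$ and $i$ ranges over the values of the $j$-th coordinate on $F$. We require:

- **(S1)** $\langle\ell_{j,i},p_f\rangle\gtrsim0$ for all $j,i,f$.
- **(S2)** $\langle\ell_{j,f_j},p_f\rangle\approx0$ for all $j,f$.
- **(S3)** For every $j$ and every $\gamma>0$, there is $\delta>0$ such that, for large $n$, at most $n^{m+1-\delta}$ pairs $(i,f)$ satisfy $\langle\ell_{j,i},p_f\rangle\le n^{-\gamma}$.

By (S3) and the dichotomy, every dense set of pairs $(i,f)$ has a dense subset on which $\langle\ell_{j,i},p_f\rangle$ is substantial.

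The three conditions survive restriction to a dense subset of $F$, as well as negligible changes of the inner products. In particular, if all $p_f$ are close to a subspace, we may *project* the system onto that subspace. By (S3), all vectors are substantial after restriction to a dense subset, so we may also *normalize* them to unit length.

Finally, we may pass to a *fiber*, that is, fix $r<m$ coordinates. The values whose fibers have at least $|F|/(2n^r)$ elements form a dense subset of $[n]^r$. In any dense set of values with dense fibers, we can choose one value for each $n$ whose fiber is a system of order $m-r$. Indeed, for a given $\gamma$, Markov's inequality shows that all but $O(n^{r-\delta/2})$ fibers satisfy (S3) with $\delta/2$. We choose a value that works for $\gamma=1,\frac12,\dots,\frac1q$, and let $q$ grow slowly with $n$.

**Lemma 1.** Let $r=\dim E\ge2$. For each $i$ in a dense set, let $y^i,s^i_1,\dots,s^i_{r-1}$ be unit vectors, the last $r-1$ of them independent. Suppose that $\langle y^i,s^i_l\rangle\approx0$ and $\langle y^{i'},s^i_l\rangle\gtrsim0$ for all $i,i',l$. Then $y^i\approx y^{i'}$ for all $i,i'$ in a dense subset.

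*Proof.* For some substantial $\theta$, the least singular value of $(y^i,s_1^i,\dots,s^i_{r-1})$ is at least $2r\theta$. Partition the indices into $\theta^{-O(1)}$ classes, within which corresponding vectors differ by at most $\theta$. The largest class is dense.

For $i,i'$ in this class, let $z=y^{i'}-y^i$. For some negligible $\nu$, we have $\langle z,s_l^i\rangle\ge-\nu$ and $\langle z,s_l^{i'}\rangle\le\nu$. Hence $|\langle z,s_l^i\rangle|\le\nu+\theta\|z\|$. Also $|\langle z,y^i\rangle|=\|z\|^2/2\le\theta\|z\|$. Therefore $2r\theta\|z\|\le r(\nu+\theta\|z\|)$, and $\|z\|\le\nu/\theta$. □

**Lemma 2.** Consider a system of order $m$ in $E$, and let $j\le m$. There is a dense set of values $i$ for which the fiber $\{f\in F: f_j=i\}$ is dense and its vectors $p_f$ are all close to a subspace $E_{j,i}$ of codimension 2 orthogonal to $\ell_{j,i}$, provided that the system is normalized. Consequently, every system of order $m$ has $\dim E\ge2m+1$.

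*Proof.* Let $r=\dim E$, so that $r\ge2$ by (S2). Start from a dense set of values $i$ with dense fibers. For each, choose the subspace $E_{j,i}$ to minimize the largest distance to a vector of the fiber. If this distance is negligible for a dense set of values, the first assertion holds.

Otherwise it is substantial for a dense set of values. The vectors of such a fiber are close to $\ell_{j,i}^\perp$, and we can greedily select $r-1$ independent ones. Lemma 1, with $y^i=\ell_{j,i}$, gives a dense set $I$ on which $\ell_{j,i}\approx\ell_{j,i'}$. Then $\langle\ell_{j,i},p_f\rangle\approx0$ whenever $i$ and $f_j$ belong to $I$. This contradicts (S3).

For $m=1$, a unit vector is close to $E_{1,i}$, so $r\ge3$. For $m>1$, pass to a fiber and project it onto $E_{j,i}$. By induction, $r-2\ge2m-1$. □

When the dimension is as small as lemma 2 allows, the supporting vectors at $p_f$ are completely determined.

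**Proposition 1.** Consider a system of order $m$ with $\dim E=2m+1$. For $f\in F$, let $c_f$ be a moderate vector such that $\langle c_f,p_f\rangle\approx0$ and $\langle c_f,p_{f'}\rangle\gtrsim0$ for all $f'\in F$. Then, for all $f$ in a dense subset, the vectors $\ell_{1,f_1},\dots,\ell_{m,f_m}$ are independent and $c_f$ is close to the cone that they generate.

*Proof.* We use induction on $m$. Normalize the system. If $m\ge2$, apply lemma 2 with $j=1$, and restrict $F$ to the resulting fibers, obtaining $F^*$. Apply the lemma to $F^*$ with $j=2$, and restrict again. For $j=1,2$, let $L_{j,i}=E_{j,i}^\perp$. This is a plane containing $\ell_{j,i}$.

Write $\ell_j$ for $\ell_{j,f_j}$. By the Cauchy–Schwarz inequality, $n^{m+1-o(1)}$ pairs $f,f'\in F$ agree outside coordinate $j$. Each such pair is determined by $(f_j,f')$, so (S3) applies. Treating $j=1,\dots,m$ in turn, we obtain for a dense set of $f$ vectors $q_1,\dots,q_m$ such that $\langle\ell_j,q_j\rangle$ is substantial and $q_j=p_{f'}$ for some $f'$ agreeing with $f$ outside coordinate $j$. Since $\langle\ell_l,q_j\rangle\approx0$ for $l\ne j$, all sets $J\subseteq[m]$ and all real $\mu_l$ satisfy
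$$\max_{j\in J}\Big|\Big\langle\sum_{l\in J}\mu_l\ell_l,\;q_j\Big\rangle\Big|\ \ge\ n^{-o(1)}\max_{l\in J}|\mu_l|. \tag{1}$$
In particular, the $\ell_j$ are independent. Put
$$\alpha_j=\frac{\langle c_f,q_j\rangle}{\langle\ell_j,q_j\rangle},\qquad x_f=c_f-\sum_j\alpha_j\ell_j .$$
Then $|\alpha_j|$ is moderate, $\alpha_j\gtrsim0$, and $\langle x_f,q_j\rangle\approx0$ for all $j$. It suffices to show that $x_f\approx0$ on a dense set. Suppose instead that $x_f$ is substantial on a dense set, and restrict $F$ to it.

Let $m=1$. By (1), $c_f$ is not close to the line spanned by $\ell_1$ on any dense set. So $\ell_1$ and $c_f$ are independent on a dense set. Lemma 1, applied with $y=p_f$ and the vectors $\ell_1,c_f/\|c_f\|$, gives a dense set on which $p_f\approx p_{f'}$. Together with (S2), this contradicts (S3).

Now let $m\ge2$ and $j\in\{1,2\}$. Suppose that the projection of $x_f$ onto $E_{j,f_j}$ is substantial on a dense set. Pass to a fiber $f_j=i$ of this set, and project it onto $E_{j,i}$, which has dimension $2m-1$. By induction, for some $f$ in the fiber, the projection of $x_f$ is close to that of a combination $\sum_{l\ne j}\mu_l\ell_l$ with moderate coefficients. The vectors $q_l$ with $l\ne j$ are close to $E_{j,i}$, so (1) makes all $\mu_l$ negligible. This is a contradiction.

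After a further restriction, and after scaling $x_f$ to unit length, we may therefore assume that
$$x_f\text{ is close to both }L_{1,f_1}\text{ and }L_{2,f_2}.$$

Consider pairs $f=(a,b,T)$ and $f'=(a',b,T)$ in $F$, where $T$ stands for the last $m-2$ coordinates. They form a dense subset of $[n]^{m+1}$. Restrict to a dense set of pairs on which $\langle\ell_{1,a},p_{f'}\rangle$ is substantial, and on which one of the following cases holds throughout.

*Case 1: $x_f$ and $x_{f'}$ are independent.* Both are close to the plane $L_{2,b}$, so $\ell_{2,b}\approx\mu x_f+\mu'x_{f'}$ with moderate coefficients. For a dense set of values $(a,T)$, some $a'$ occurs with a dense set of $b$. Choose such $a,T,a'$ so that the fiber over $(a,T)$ is a system, and restrict this fiber to those $b$.

Every vector $p$ of the fiber is close to $E_{1,a}$. Hence $\langle x_f,p\rangle\approx0$, and $\langle\ell_{2,b},p\rangle\approx\langle\mu'x_{f'},p\rangle$. All the vectors $\mu'x_{f'}$ are close to the fixed plane $L_{1,a'}$. Projecting them and the vectors $p$ onto this plane gives a system of order 1 in dimension 2, contrary to lemma 2.

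*Case 2: $x_f\approx\pm x_{f'}$.* Fix $a,a'$ occurring with a dense set of $(b,T)$. Consider the orthogonal projection from the plane $L_{1,a}$ to $E_{1,a'}$. Its norm is substantial, because $\langle\ell_{1,a},p_{f'}\rangle$ is substantial. Let $y\in L_{1,a}$ be a unit vector with shortest image. Each $x_f$ is close to $L_{1,a}$ and has a negligible projection onto $E_{1,a'}$, so $x_f\approx\pm y$.

Thus the single vector $y$ is close to $L_{2,b}$ for a dense set of $b$. The fibers of $F^*$ over these $b$ form a dense set, whose vectors $p$ are all close to $y^\perp$. Projection gives a system of order $m$ in dimension $2m$, again contrary to lemma 2. □

## 5. Simple polytopes of even dimension

Fix $k\ge2$ and $C$, and let $D=2k$. Call a $D$-polytope $P\subseteq\mathbb{R}^D$ *admissible* if it is given by $n$ affine inequalities $a(y)\ge0$, with integer coefficients of absolute value at most $n^C$, such that no $D+1$ of the hyperplanes $a=0$ have a common point. Such a polytope is simple. We identify each facet with its affine function.

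Measure height by a linear function $h$ that takes distinct values at the vertices. Each of the $D$ facets at a vertex $v$ is left by exactly one edge at $v$. Call the facet *rising* or *falling* at $v$, according as this edge goes up or down. Let $G(v;a,b)$ be the 2-face spanned by the edges leaving the facets $a$ and $b$.

The vertex $v$ is the lowest point of the intersection of its falling facets, and the highest point of the intersection of its rising facets. So either set determines $v$. It follows that all but $O(n^{k-1})$ vertices are *balanced*, meaning that they have $k$ facets of each kind. This count is the one behind the upper bound theorem [16, 19].

Given $\lambda\ge1$, call a 2-face *short* if it has at most $\lambda$ vertices. Let $W(v)$ consist of $v$, its neighbors, and the lowest vertices of all short 2-faces that contain $v$ or a neighbor. Call $v$ *tame* if the facets through the vertices of $W(v)$ can be colored with $k$ colors so that, at every $w\in W(v)$, each color appears on exactly one rising and one falling facet.

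**Lemma 3.** There is $\varepsilon\in(0,1]$, depending only on $k$ and $C$, such that for large $n$ and $\lambda=n^\varepsilon$, every admissible polytope has at most $n^{k-\varepsilon}$ vertices that are not tame.

*Proof.* Otherwise there is a sequence of polytopes, with $n\to\infty$ and $\lambda=n^{o(1)}$, each having a set $F$ of $n^{k-o(1)}$ vertices that are not tame. Call vertex sets of this size dense.

List $W(v)$ as $w_1(v),\dots,w_R(v)$, with $R$ constant and repetitions allowed. Each map $w_s$ is $O(\lambda)$-to-one. Discard the $O(\lambda n^{k-1})$ vertices $v$ for which some $w_s(v)$ is unbalanced. The rising and falling sets of the $w_s(v)$ then define $2R$ maps from $F$ to $[n]^k$, each $O(\lambda)$-to-one. A greedy selection makes all of them injective and keeps $F$ dense.

We next choose coordinates. This is the only step that uses the bound on the coefficients. By fact 1, a hyperplane contains $O(n^{k-1})$ vertices. Any larger set of vertices therefore has a convex hull of positive volume. By Cramer's rule, this volume lies between $n^{-O(1)}$ and $n^{O(1)}$. For $0<\delta<1$, put
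$$\omega(\delta)=\liminf_{n\to\infty}\ \min\big\{\log_n \operatorname{vol}(\operatorname{conv}F') : F'\subseteq F,\ |F'|\ge n^{k-\delta}\big\}.$$
This function is bounded and monotone, so it has a limit $\omega$ as $\delta\to0$. Along any subsequence, every dense subset of $F$ has a hull of volume at least $n^{\omega-o(1)}$. A diagonal choice gives a subsequence and a dense subset whose hull has volume at most $n^{\omega+o(1)}$. Replace $F$ by this subset.

By John's theorem, there are affine coordinates in which $\operatorname{conv}F$ lies in the unit ball and contains a ball of radius $1/D$. We claim:

$(*)$ For every $\gamma>0$ there is $\delta>0$ such that, for large $n$, every slab of width $O(n^{-\gamma})$ contains at most $n^{k-\delta}$ points of $F$.

Indeed, otherwise some dense subset would have only an $O(n^{-\gamma})$ fraction of the hull volume of $F$, along a subsequence.

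In these coordinates, consider the edges longer than $n^{-1/2}$ that have an endpoint of norm at most 2. Each crosses one of $O(n^{1/2})$ suitably spaced axis-parallel hyperplanes, chosen to avoid all vertices. By fact 1, there are $O(n^{k-1/2})$ such edges. Each $w_s(v)$ is reached from $v$ by at most one edge followed by part of a short 2-face, and any given edge lies on these paths for $O(\lambda)$ vertices $v$. Discard the $O(\lambda n^{k-1/2})$ vertices whose paths contain one of the long edges just counted. The remaining vertices satisfy $\|w_s(v)-v\|\le(\lambda+1)n^{-1/2}$, so $w_s(v)\approx v$.

Put $p_v=(v,1)\in\mathbb{R}^{2k+1}$, and represent each facet by its unit coefficient vector. Each of the $2R$ injective maps makes $F$ a system of order $k$. Condition (S1) is clear, (S2) follows from $w_s(v)\approx v$, and (S3) follows from $(*)$.

Apply proposition 1 a bounded number of times, once for each map and each choice of $c_v$ among the facets at the $w_s(v)$. For a dense set of $v$, each of the $2R$ sets of $k$ facet vectors is then independent, and is close to the cone generated by any other.

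Take two such sets, $\ell_1,\dots,\ell_k$ and $\ell'_1,\dots,\ell'_k$. There are nonnegative matrices $M,M'$ with moderate entries such that
$$\ell'_j\approx\sum_lM_{jl}\ell_l,\qquad \ell_l\approx\sum_jM'_{lj}\ell'_j .$$
By independence, $M'M\approx I$. Given $l$, choose $j$ with $M'_{lj}M_{jl}\ge1/(2k)$, so that $M'_{lj}$ is substantial. For $l'\ne l$, we have $0\le M'_{lj}M_{jl'}\le(M'M)_{ll'}\approx0$. Hence $M_{jl'}\approx0$, and $\ell'_j\approx\ell_l$.

So all $2R$ sets agree, up to order and negligible errors. Color each facet by the nearest member of the first set. This shows that $v$ is tame, a contradiction. □

**Theorem 2.** There is $\varepsilon\in(0,1]$, depending only on $k$ and $C$, such that all but $O(n^{k-\varepsilon})$ vertices of an admissible $2k$-polytope belong to a set of *regular* vertices with the following properties.

- **(R1)** The facets at a regular vertex $v$ form $k$ pairs, each with one rising and one falling facet. The face $G(v;a,b)$ is a quadrilateral if and only if $a$ and $b$ belong to different pairs.
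- **(R2)** Along an edge joining two regular vertices, the entering facet takes the place of the leaving facet in its pair, and the other pairs do not change.

*Proof.* Take $\varepsilon$ and $\lambda$ from lemma 3, with $n$ so large that $\lambda\ge4$. Fix a coloring for each tame vertex $v$, and pair its facets by color. Since every color appears twice at every vertex of $W(v)$, an edge at $v$ exchanges two facets of the same color.

Let $w$ be $v$ or a neighbor, and let $a,b$ be facets at $w$ with the same color. Then $G(w;a,b)$ is not short. Otherwise its lowest vertex would belong to $W(v)$. The color of $a$ and $b$ is missing from the $D-2$ facets containing the face. So the two other facets at the lowest vertex would both have this color, although both are rising.

If $a,b$ are facets at $v$ with different colors, then $G(v;a,b)$ is not a triangle, since the facet defining the third side would have both colors.

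Call a tame vertex regular if all $2k(k-1)$ faces of this second kind are quadrilaterals. Then (R1) holds. The coloring for $v$ also pairs the facets of any neighbor so that no pair gives a quadrilateral. If the neighbor is regular, these must be its own pairs, which proves (R2).

Let $f_0$ and $f_2$ be the numbers of vertices and 2-faces. Counting each 2-face at its lowest vertex gives
$$f_2\ge\binom k2f_0-O(n^{k-1}).$$
On the other hand, $f_2=\sum_v\sum_{G\ni v}1/|G|$, where $|G|$ is the number of vertices of $G$. A tame vertex contributes at most $\binom k2+k/\lambda$ to this sum. If it is not regular, this bound drops by at least $\frac14-\frac15$. A vertex that is not tame contributes $O(1)$. Comparing the two counts, and using fact 1 and lemma 3, we find that $O(n^{k-\varepsilon})$ vertices are not regular. □

Let $v$ be a vertex satisfying (R1), with pairs $\{a^j_0,a^j_1\}$ for $j=1,\dots,k$. Let $a^j_s$, $s\in\mathbb{Z}$, be the facets defining the successive sides of the polygon $G(v;a_0^j,a_1^j)$. For $i\in\mathbb{Z}^k$, define the *node* $u(i)$ as the intersection of the $D$ hyperplanes
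$$a^j_{i_j}=0,\qquad a^j_{i_j+1}=0\qquad(j=1,\dots,k).$$
Call $v$ *$\rho$-flat* if, whenever $\|i\|_\infty\le\rho$, the node $u(i)$ is a regular vertex of $P$ with pairs $\{a^j_{i_j},a^j_{i_j+1}\}$.

**Proposition 2.** For every integer $\rho\ge1$, all but $O(\rho^kn^{k-\varepsilon})$ vertices of an admissible polytope are $\rho$-flat.

*Proof.* Let $v$ be regular but not $\rho$-flat, and choose a violating $i$ with $\|i\|_1$ minimal. We claim that $u(i)$ is a vertex. If $i$ has only one nonzero coordinate, this holds by definition. Otherwise, move two nonzero coordinates of $i$ one step towards zero. This gives a regular vertex, at which the edges undoing the two steps leave facets of different pairs. They span a quadrilateral, whose fourth vertex is $u(i)$.

If $u(i)$ were regular, (R2) would give it the required pairs. So it is not regular. Now $v$ is reached from $u(i)$ by following the boundaries of at most $k$ two-dimensional faces, for at most $\rho$ steps each. Only $O(\rho^k)$ vertices can be reached in this way from a given vertex. □

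## 6. A faster algorithm in odd dimension

We first maximize a quadratic function $\psi$ over the vertices of an admissible polytope $P$. For $h$ we take $\sum_jH^jy_j$, where $H$ is a sufficiently large power of $n$. With $\varepsilon$ from theorem 2, let
$$t=n^{\varepsilon/(4k)},\qquad \rho=\lceil kt\ln n\rceil,\qquad \nu=(2\rho+1)^k .$$

*Mark* each facet independently with probability $1/t$, and call a vertex marked if it lies on a marked facet. A *component* is a connected component of the graph induced by the unmarked vertices. The purpose of the marks is to cut the grids of proposition 2 into small boxes.

Let $v$ be an unmarked vertex satisfying (R1). This can be checked, and the pairs found, by following $O(1)$ edges. Walk around each of its $k$ polygons in both directions, up to the first marked facets $a^j_{l_j}$ and $a^j_{r_j+1}$, where $l_j<0<r_j$. If these exist and $r_j-l_j\le2\rho$ for all $j$, the nodes $u(i)$ with $l_j\le i_j\le r_j$ for all $j$ form the *block* of $v$. A node is a *border* node if $i_j\in\{l_j,r_j\}$ for some $j$, and an *inner* node otherwise. A block has at most $\nu$ nodes.

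A facet that we have not met could cut a hole in the middle of a block. To detect this, we follow an arbitrary ascending path from the highest vertex of every facet, for $\nu$ steps or until the top of $P$ is reached. The vertices on these paths are called *seeds*.

Let $e_j$ be the $j$-th unit vector of $\mathbb{Z}^k$. A block is *accepted* if it passes two tests:

- **(T1)** Every border node is a vertex of $P$ and is not a seed.
- **(T2)** Every inner node $u(i)$ is a single point. For each $j$, the functions $a^j_{i_j-1}$ and $a^j_{i_j+2}$ are positive at $u(i)$, and its height lies strictly between those of $u(i-e_j)$ and $u(i+e_j)$.

**Lemma 4.** The inner nodes of an accepted block are vertices of $P$, and they form a component.

*Proof.* Let $K$ be the set of facets defining the block, and let $P_K\supseteq P$ be the polyhedron that they define. We first show that all nodes lie in $P_K$.

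Fix an inner node and vary its $j$-th index, obtaining nodes $u_l,\dots,u_r$. They form a planar path on which $h$ is strictly monotone, and the segment $u_{s-1}u_s$ lies on $a_s=0$. For $l<s<r$, the two tests give $a_s(u_{s+1})>0$ and $a_{s+1}(u_{s-1})>0$. So the path always turns in the same direction. Being monotone, it is a convex chain, and $a_{l+1},\dots,a_r$ are nonnegative on it.

The function $a_l$ vanishes at $u_l$ and is nonnegative at $u_{l+1}$ and $u_r$. It is therefore nonnegative on the whole chain. The same holds for $a_{r+1}$. As $j$ was arbitrary, the inner node lies in $P_K$. Border nodes lie in $P_K$ by (T1).

Thus every node is a vertex of $P_K$, and by admissibility it lies on only its own $D$ hyperplanes. The edges of $P_K$ at an inner node $u(i)$ end at the nodes $u(i\pm e_j)$.

Let $\mathcal C$ be the set of facets of $P$ that are negative at some node. It remains to prove that $\mathcal C$ is empty. Suppose that $c\in\mathcal C$. Then $c\notin K$, and $c$ is negative only at inner nodes. A node minimizing $c$ is therefore a local, and hence global, minimum of $c$ on $P_K$. The vertices of $P_K$ with $c<0$ induce a connected graph. So they are all inner nodes, and all their edges are bounded. It follows that $P_K\cap\{c\le0\}$ is bounded, and that each of its vertices lies on an edge of $P_K$ joining two nodes. In particular, the facet $c$ lies in the convex hull of the nodes.

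Let $w$ be the highest vertex of $P$ lying on any facet of $\mathcal C$, say on $c$. The highest node is a border node. It is a vertex of $P$ distinct from $w$, and so is higher than $w$. Hence $w$ has an ascending edge. Such an edge must leave every facet of $\mathcal C$ through $w$, so $c$ is the only one.

A facet through $w$ that is not in $K$ vanishes at no node, but does vanish in their convex hull. It therefore belongs to $\mathcal C$. So the other $D-1$ facets through $w$ belong to $K$, and the ascending edge at $w$ runs along an edge of $P_K$ towards a node.

An ascending edge of $P$ that starts at height at least $h(w)$ and runs towards a node must reach that node. Indeed, a facet stopping it earlier would belong to $\mathcal C$ and would contain a vertex higher than $w$. The seed path from $w$ therefore passes through nodes until it reaches a border node, which takes at most $\nu$ steps. This contradicts (T1). □

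Lemma 4 suggests the following procedure. Its last loop uses a random-order device familiar from Chan's optimization technique [5].

**Procedure 1** (to maximize $\psi$ over the vertices of an admissible polytope):

1. Build the structure of fact 2. Find the facets, their highest vertices and the seeds.
2. Mark the facets. List the marked vertices by a graph search inside each marked facet.
3. Consider first the top vertex of $P$, and then every neighbor of a marked vertex. For each such $v$ that is unmarked and not yet labeled:
   - if $v$ has a block and it is accepted, store the block, and label its inner nodes adjacent to border nodes;
   - otherwise, list and label the whole component of $v$.
4. Let the incumbent be the best vertex listed so far.
5. Go through the stored blocks in random order. Whenever a block has an inner node better than the incumbent, list all its nodes and update the incumbent.
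6. Return the incumbent.

**Theorem 3.** For every $k\ge2$ and every $C$, there is $\varepsilon'>0$ with the following property. Let a nonempty polytope in $\mathbb{R}^{2k}$ be given by $n$ inequalities, and let $\psi$ be a convex quadratic function. If all coefficients are integers of absolute value at most $n^C$, then a maximizer of $\psi$ over the polytope can be found in $O(n^{k-\varepsilon'})$ expected time.

*Proof.* Assume first that the polytope is admissible. Its graph is connected, so every component contains a vertex considered in step 3. By lemma 4, each component is either listed or stored as a block, and is tested only once. Hence Procedure 1 is correct.

We turn to its running time. Following an edge takes $O(n^\eta)$ time, where $\eta>0$ will be chosen below. Steps 1 and 2 take expected time
$$O(n^{k-\eta/2}+\nu n^{1+\eta}+n^{k+\eta}/t).$$
This also covers finding the neighbors of marked vertices.

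Forming a block requires $O(\rho)$ edge steps. Test (T1) requires $O(\rho^{k-1})$ lookups among the marked vertices and the seeds. By Cramer's rule, failure of (T2) at $u(i)$ is a fixed Boolean combination of polynomial inequalities in the coefficients of $h$ and of the facets $a^j_{i_j-1},\dots,a^j_{i_j+2}$, $j=1,\dots,k$. Fixing $k-2$ indices in all possible ways and applying fact 3 to the other two, we perform the test in $O(\rho^{k-\beta})$ time. The test in step 5 is handled in the same way. So all tests for one component cost $O(\rho^{k-\beta}n^\eta)$.

Call a vertex *good* if it is $\rho$-flat and, for each $j$, both sequences $a^j_{-\rho},\dots,a^j_{-1}$ and $a^j_2,\dots,a^j_{\rho+1}$ contain a marked facet. At a flat vertex, (R1) makes $h$ monotone along these walks, so each sequence consists of $\rho$ distinct facets. It contains no marked facet with probability at most $n^{-k}$. By proposition 2, the expected number of vertices that are not good is $O(\nu n^{k-\varepsilon})$. The components without a good vertex therefore cost $O(\nu^2n^{k-\varepsilon+\eta})$ in expectation.

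Consider a component with a good vertex. The block of that vertex exists, consists of regular vertices and satisfies (T2). The component is the set of its inner nodes, and every inner node yields the same block. So the block is rejected only if a border node is a seed. A border node is within $k$ edges of an inner node, so each seed causes $O(1)$ rejections. Listing the rejected components takes $O(\nu^2n^{1+\eta})$ time.

Each component with a good vertex has a corner, at which $k$ edges enter $k$ distinct marked facets. A given vertex is such a corner with probability $O(t^{-k})$. The expected number of these components is thus $O(n^k/t^k)$, and their tests cost
$$O(n^{k+\eta}\,t^{-\beta}\log^kn).$$

In step 5, the $s$-th block improves the incumbent with probability at most $1/s$, so $O(\log n)$ blocks are listed in expectation. Since $\nu^2=n^{\varepsilon/2+o(1)}$, the choice $\eta=\beta\varepsilon/(8k)$ makes every term $O(n^{k-\varepsilon'})$ for some $\varepsilon'>0$.

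Finally, we remove the assumption of admissibility. Replace each inequality $a_i\ge0$ by $a_i+\delta\pi_i\ge0$, where
$$\pi_i=\sum_{j=0}^D(Li)^j,\qquad L=n^{C_1},\qquad \delta=n^{-C_2},$$
and the integers $C_1$, and then $C_2$, are sufficiently large. The new polytope is full-dimensional and contains the old one.

Suppose that $D+1$ of the new hyperplanes meet. Their linear parts have a nonzero, polynomially bounded integer dependency $(\lambda_i)$, and then
$$\sum_i\lambda_ia_i(0)+\delta\sum_i\lambda_i\pi_i=0 .$$
By the Vandermonde determinant, the integers $\sum_i\lambda_ii^j$, $0\le j\le D$, are not all zero. They are smaller than $L/2$ in absolute value, so $\sum_i\lambda_i\pi_i\ne0$. The first term of the equation is an integer, while the second has absolute value strictly between 0 and 1. This is impossible. After clearing denominators, the new polytope is thus admissible for a larger constant $C$.

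Run Procedure 1 on it, and solve the $D$ unperturbed equations of the vertex returned. The solution $y$ is within $\delta n^{O(1)}$ of that vertex, where the exponent does not depend on $C_2$. By convexity, the vertex maximizes $\psi$ over the whole new polytope. So $y$ violates each original inequality, and falls short of the original optimum, by at most $\delta n^{O(1)}$. These amounts are rationals with polynomially bounded denominators, because the original optimum is attained at a vertex. For large $C_2$, the point $y$ is therefore feasible and optimal. □

We can now state the main result.

**Theorem 4.** For every odd $d\ge3$ and every $C$, there is $\varepsilon>0$ such that $C$-bounded instances of the feasibility problem and of the maximum clearance problem in $\mathbb{R}^d$ can be solved exactly in $O(n^{(d+1)/2-\varepsilon})$ expected time.

*Proof.* We use the standard lifting [2]. Consider the polytope in $\mathbb{R}^{d+1}$ defined by
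$$x\in Q,\qquad -M\le z\le\|c_i\|^2-2\langle c_i,x\rangle-r_i^2\quad(i=1,\dots,n),$$
where $M$ is a power of $n$ so large that every $x\in Q$ admits some $z$. For fixed $x$, the maximum of the convex function $\|x\|^2+z$ on this polytope is $\min_ipow(x,B_i)$. Clearing denominators separately in each inequality gives polynomially bounded integer coefficients. Now apply theorem 3 with $k=(d+1)/2$. □

## 7. Discussion

Several questions remain. First, our saving in the exponent comes from the compactness argument of lemma 3. We have no numerical value for it, and it depends on $C$. The proof does not cover arbitrary real data, because the volumes in that lemma then have no polynomial lower bound.

Next, the even dimensions $d\ge6$ are open. The lifted polytope then has one dimension more than proposition 1 allows. Theorem 1 shows that, under SETH, this extra dimension is a real obstacle for $d=4$. We do not know whether it remains one in higher dimensions.

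Finally, our method does not speed up the minimum and maximum covering problems of [8], whose optima need not be vertices of a single polytope. For maximum covering by unit balls, an $O(n^d)$ algorithm and a reduction from hyperplane incidence are given in [18].
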